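\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ed}{\mathcal{E}_{\mathrm{dyn}}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{sol}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Sharp Recovery Limits for weak-SINDy Surrogate Models\\ of Finitely Smooth Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
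In this paper, we determine how accurately an ODE in $\R^N$ can be recovered from the linear system that weak-SINDy assembles along one trajectory, when the regression step may be replaced by any procedure at all. The basis consists of the polynomials of max degree $J$. The dynamics range over a bounded set of $C^m$ vector fields with nonempty interior, whose trajectories are uniformly embedded arcs. We show that (i) for Legendre or Fourier test functions of degree $K$, the minimax error has exact order $(J+K)^{-m}$ for the dynamics along the trajectory and $(J+K)^{-m-1}$ for the solution, although the system has about $KJ^N$ entries; (ii) no $K$ test functions fixed in advance give orders better than $(JK)^{-m}$ and $(JK)^{-m-1}$; and (iii) these last orders are attained by Fourier modes spaced a small multiple of $J$ apart, even if the matrix is known only to polynomial precision. The lower bounds come from distinct dynamics with exactly the same linear system. The upper bounds concern the information in the system, and we make no claim about the cost of extracting it.
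\end{abstract}

\section{Introduction}
When the equations behind an evolving system are unknown or costly to evaluate, it is common to replace them by a surrogate fitted to an observed trajectory. The SINDy method \cite{BPK} fits a linear combination of basis functions to time derivatives of the data. Its integral and weak formulations \cite{SM,MB} avoid these derivatives by integrating against test functions. They first reduce the trajectory to a linear system $\bm G\bm w=\bm b$, and then compute a model from this system.

Russo and Laiu \cite{RL} studied weak-SINDy for dynamics outside the span of the basis. They split the method into an encoder, a solver and a decoder. For $H^m$ dynamics, a polynomial basis of degree $J$ and test functions of degree $K$, they give an error bound of the form $CJ^{-m}+CK^{-s}$, $s<m/2$, for the least squares solver. The bound assumes that $\bm G$ has full column rank and that composition with the trajectory is a bounded operator. Least squares is only one way to use $\bm G$ and $\bm b$. One could regularize, threshold, or return a model that is not a polynomial. It is therefore natural to ask how far the bound could be improved by the best possible use of the linear system. The question also matters for streaming compression \cite{RLA}, where $\bm G$ and $\bm b$ are accumulated in place of the trajectory.

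Other work on weak formulations treats consistency under noise \cite{MB2} and the selection of test functions against noise and quadrature error \cite{TB,CFB}. Recent identifiability results concern finite dictionaries \cite{BHOT} or data from many solutions \cite{PB}. For linear measurements, the comparison of least squares with arbitrary methods belongs to optimal recovery \cite{MR} and generalized sampling \cite{AHP}. However, the entries of $\bm G$ are nonlinear in the trajectory. For a scalar ODE with Legendre test functions they amount to the mixed moments $\int t^kx(t)^j\,dt$. Recovery of a graph from such moments is studied in \cite{MPWHL}, and Henrion and Lasserre \cite{HL} show that the moments linear in $x$ suffice asymptotically. Kousholt and Schulte \cite{KS} bound from above the distance between convex bodies with equal moments, and Lo and Khoo \cite{LK} use curves with equal first and second moments in a statistical lower bound. The standard lower bound argument for continuous nonlinear measurements \cite{DHM} counts the measurements, of which there are about $KJ^N$ in dimension $N$. To our knowledge, the gap between this count and the rates in \cite{RL} has not been closed, even for $N=1$.

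This paper closes the gap in every dimension, for bounded classes of $C^m$ dynamics with nonempty interior whose trajectories satisfy $|x(t)-x(t')|\ge v|t-t'|$. For scalar ODEs, the last condition is the bounded composition operator assumption of \cite{RL}. The best worst-case error is of exact order $n^{-m}$ for the dynamics along the trajectory and $n^{-m-1}$ for the solution, with $n$ as follows.
\begin{center}
\begin{tabular}{lll}
\hline
test functions & $n$ & \\ \hline
Legendre polynomials or Fourier modes of degree at most $K$ & $J+K$ & Theorem~\ref{thm:sharp}\\
Fourier modes $0,Q,2Q,\dots,KQ$, with $1\le Q\le\gamma J$ & $J+KQ$ & Theorem~\ref{thm:sharp}\\
the best $2K+1$ test functions fixed in advance & $JK$ & Corollary~\ref{cor:best}\\
step functions on $K$ equal cells, with exact data & $JK$ & Theorem~\ref{thm:step}\\ \hline
\end{tabular}
\end{center}
The number $\gamma>0$ and the implied constants depend on the class. With the test functions of \cite{RL}, no solver can go below $c\min(J^{-m},K^{-m})$, so their term $J^{-m}$ cannot be improved when $K$ is proportional to $J$. The obstruction lies in the test functions: spreading out the same number of Fourier modes turns the sum $J+K$ into a product.

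Section~\ref{sec:form} formulates the recovery problem. Section~\ref{sec:lower} proves the lower bounds. Its main step matches all entries of $\bm G$ and $\bm b$ exactly with only $O(J+K)$ free parameters. This combines the equal power sums of the Prouhet--Tarry--Escott problem \cite{BI} with Pinkus' proof \cite{P} of the Hobby--Rice theorem \cite{HR}. Section~\ref{sec:upper} proves the matching upper bounds. Section~\ref{sec:step} shows that step functions also reach the product rate, but lose it at polynomial precision.

\section{A recovery formulation of the weak-SINDy technique}\label{sec:form}
In this section, we recall the linear system (Section~\ref{sec:review}), fix the class of dynamics (Section~\ref{sec:class}), and define the errors to be estimated (Section~\ref{sec:dec}).

\subsection{Review of weak-SINDy and three families of test functions}\label{sec:review}
Fix integers $N,m\ge1$. Let $C_b^m$ be the Banach space of vector fields on $\R^N$ whose derivatives of order $0,\dots,m$ are continuous and bounded. For $f\in C^m_b$, let $x_f\in C^{m+1}([0,1];\R^N)$ solve
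\[
\dot x=f(x),\qquad x(0)=0,\qquad t\in[0,1].
\]
For $J\ge1$, let $\mathbb P_J$ be the polynomials on $\R^N$ of degree at most $J$ in each variable, with a basis $\{\varphi_{\bm j}\}$. Let $\Psi\subset L^2([0,1])$ be a finite-dimensional test space with an orthonormal basis $\{\psi_k\}$. The weak-SINDy \emph{data} of a curve $x$ are
\begin{equation}\label{eq:data}
\bm G_{k,\bm j}=\ip{\varphi_{\bm j}\circ x}{\psi_k},\qquad \bm b^{(i)}_k=\ip{\dot x_i}{\psi_k},\quad i=1,\dots,N.
\end{equation}
We write $\bm G(f)$ and $\bm b(f)$ for the data of $x_f$.

\begin{definition}
Let $K,Q\ge1$ be integers. The \emph{Legendre} space $\mathcal L_K$ consists of the polynomials in $t$ of degree at most $K$. The \emph{Fourier space with stride} $Q$ is
\[
\mathcal T_{K,Q}=\operatorname{span}\{1,\ \cos(2\pi kQt),\ \sin(2\pi kQt):1\le k\le K\}.
\]
The \emph{step} space $\mathcal S_K$ consists of the functions constant on each interval $(\frac{k-1}K,\frac kK)$.
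\end{definition}
The spaces used in \cite{RL} are $\mathcal L_K$ and $\mathcal T_{K,1}$. The space $\mathcal S_K$ corresponds to the integral formulation of \cite{SM}.

\subsection{The class of dynamics}\label{sec:class}
Throughout, $\F\subset C^m_b$ is a fixed set, and we assume:
\begin{enumerate}[(i)]
\item $\F$ is bounded,
\item $\F$ has nonempty interior,
\item there is $v>0$ such that $|x_f(t)-x_f(t')|\ge v|t-t'|$ for all $f\in\F$ and $t,t'\in[0,1]$.
\end{enumerate}
If $x_{f_0}$ is injective on $[0,1]$, then $\dot x_{f_0}$ never vanishes, and by compactness $x_{f_0}$ satisfies the inequality in (iii) for some $v$. The inequality survives small $C^1$ perturbations with $v/2$ in place of $v$. Hence every sufficiently small ball around such an $f_0$ satisfies (i)--(iii).

\begin{remark}
For $N=1$, assumption (iii) says $|\dot x_f|\ge v$. By a change of variables, this holds exactly when $g\mapsto g\circ x_f$ has norm at most $v^{-1/2}$ from $L^2(x_f([0,1]))$ to $L^2([0,1])$. For $N\ge2$ a trajectory is a null set, so composition is not bounded on $L^2$ of a cube, and we use (iii) in its place.
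\end{remark}

\begin{notation}
The letters $c,C$ denote positive constants that depend only on $N$, $m$ and $\F$ unless stated otherwise, and $a\asymp a'$ means $ca'\le a\le Ca'$. The $C^\ell$ norm is the largest of the sup norms of the derivatives up to order $\ell$. By (i) we can fix $R$ with $\|x_f\|_{C^{m+1}}\le R$ for all $f\in\F$. We set $\Omega=[-2R,2R]^N$ and take $\{\varphi_{\bm j}\}$ to be the tensor Legendre basis, orthonormal for the uniform probability measure on $\Omega$. The choice of bases matters only for measuring perturbations of $\bm G$.
\end{notation}

\subsection{Decoders and minimax errors}\label{sec:dec}
We merge the solver and the decoder of \cite{RL} into a single unrestricted map.

\begin{definition}
A \emph{decoder} is any map that sends a pair $(\bm G',\bm b)$ to a continuous vector field $\hat f$ and a continuous curve $\hat x$. For $\delta\ge0$, define
\[
\Ed^\delta(J,\Psi)=\inf\sup\|f\circ x_f-\hat f\circ x_f\|_{L^2([0,1])},\qquad
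\Es^\delta(J,\Psi)=\inf\sup\|x_f-\hat x\|_{L^\infty([0,1])}.
\]
The infimum is over decoders. The supremum is over $f\in\F$ and over inputs with $\bm b=\bm b(f)$ and $\|\bm G'-\bm G(f)\|_2\le\delta$ in the spectral norm.
\end{definition}
These are the two error measures of \cite{RL}. Both quantities are nondecreasing in $\delta$. A decoder may depend on $\F$, $J$, $\Psi$ and $\delta$, and it need not be continuous. In the upper bounds, $\hat x$ will be the solution of the surrogate model $\hat f$.

\section{Lower bounds for arbitrary decoders}\label{sec:lower}
The goal of this section is to find two dynamics that are far apart and have the same data. We let both trajectories run along the same curve at different speeds, so that no single vector field can fit both.

\subsection{Dynamics generated by time changes}
We start with two lemmas that let us prescribe trajectories instead of vector fields.

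\begin{lemma}\label{lem:clock}
Let $x\in C^1([0,1];\R^N)$ be injective with $\dot x\ne0$ everywhere. Then there is a polynomial $\tau$ on $\R^N$ with $\frac{d}{dt}\tau(x(t))>1$ on $[0,1]$.
\end{lemma}
\begin{proof}
For $s\in[0,1]$, the function $t\mapsto\dot x(s)\cdot x(t)$ has positive derivative on a closed interval $I_s$ that is a neighborhood of $s$ in $[0,1]$. Extend its inverse to $g_s\in C^1(\R)$ and put $\sigma_s(y)=g_s(\dot x(s)\cdot y)$. By injectivity there is an open ball $U_s$ around $x(s)$ with $x^{-1}(U_s)\subset I_s$. Thus $\sigma_s(x(t))=t$ whenever $x(t)\in U_s$. Gluing finitely many $\sigma_s$ by a smooth partition of unity gives $\sigma\in C^1(\R^N)$ with $\sigma(x(t))=t$ on $[0,1]$. Take a polynomial close to $2\sigma$ in the $C^1$ norm on a cube containing the curve.
\end{proof}

Fix an interior point $f_0$ of $\F$ and write $x_0=x_{f_0}$.

\begin{lemma}\label{lem:open}
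There is $\rho>0$ such that every $y\in C^{m+1}([0,1];\R^N)$ with $y(0)=0$ and $\|y-x_0\|_{C^{m+1}}<\rho$ equals $x_f$ for some $f\in\F$.
\end{lemma}
\begin{proof}
Take $\tau$ from Lemma~\ref{lem:clock} for $x_0$, and a smooth compactly supported $\chi$ equal to $1$ near $x_0([0,1])$. For $y$ close to $x_0$, the function $u=\tau\circ y$ satisfies $\dot u\ge\frac12$ and $\|u\|_{C^{m+1}}\le C$. The residual $r=\dot y-f_0\circ y$ tends to $0$ in $C^m$ as $y\to x_0$ in $C^{m+1}$, since the derivatives of $f_0$ are uniformly continuous on compact sets. Extend $r\circ u^{-1}$ from $u([0,1])$ to a function $g$ on $\R$ by its Taylor polynomials of order $m$ at the two endpoints. Then $f=f_0+\chi\cdot(g\circ\tau)$ satisfies $f\circ y=\dot y$ and $\|f-f_0\|_{C^m}\le C\|r\|_{C^m}$. Hence $f\in\F$ when $\rho$ is small.
\end{proof}

We now fix an integer $D$ and two \emph{base curves} $z:\R\to\R^N$, each with $z(0)=0$ and $\|z-x_0\|_{C^{m+1}([0,1])}<\rho$. The components of the \emph{algebraic} base curve are polynomials of degree at most $D$. Those of the \emph{trigonometric} base curve lie in the span of $e^{\mathrm i\pi\ell t}$, $|\ell|\le D$. Both exist by density; for the second, first extend $x_0$ to a $2$-periodic $C^{m+1}$ function. By Lemma~\ref{lem:open}, both curves satisfy the inequality in (iii).

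By continuity of composition there is $\rho_1\in(0,\frac12]$ with the following property. If $h$ is smooth, $h(0)=h(1)=0$ and $\|h\|_{C^{m+1}}\le\rho_1$, then $\theta=\id+h$ satisfies $\|z\circ\theta-x_0\|_{C^{m+1}}<\rho$ for both base curves. We call such a $\theta$ an \emph{admissible time change}. The curve $z\circ\theta$ is then the trajectory of a member of $\F$.

\begin{lemma}\label{lem:two}
Let $\theta_\pm$ be admissible time changes. Suppose that the curves $x_\pm=z\circ\theta_\pm$ have the same $\bm b$ and that their matrices satisfy $\|\bm G_+-\bm G_-\|_2\le2\delta$. Then
\[
\Es^\delta(J,\Psi)\ge\frac v2\|\theta_+-\theta_-\|_{L^\infty},\qquad
\Ed^\delta(J,\Psi)\ge\frac v3\big\|\dot\theta_+\circ\theta_+^{-1}-\dot\theta_-\circ\theta_-^{-1}\big\|_{L^2}.
\]
\end{lemma}
\begin{proof}
Let $f_\pm\in\F$ have trajectories $x_\pm$. The input $(\frac12(\bm G_++\bm G_-),\bm b)$ is allowed for both, so one output $(\hat f,\hat x)$ must serve both. The first bound follows from $|x_+-x_-|\ge v|\theta_+-\theta_-|$ and the triangle inequality. For the second, note that $f_\pm\circ z=(\dot\theta_\pm\circ\theta_\pm^{-1})\,\dot z$ and $|\dot z|\ge v$. Since $\dot\theta_\pm\le\frac32$, we have $\|g\circ x_\pm\|_{L^2}\ge\sqrt{2/3}\,\|g\circ z\|_{L^2}$ for continuous $g$. Apply this to $g=f_\pm-\hat f$, and use the triangle inequality and $\frac12\sqrt{2/3}>\frac13$.
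\end{proof}

\subsection{Distinct dynamics with identical linear systems}
Our time changes are made of bumps that all have the same shape and height, so that only their positions vary. Fix a nonzero $B\in C_c^\infty((-\frac14,\frac14))$ with $\|B\|_{C^{m+1}}\le\rho_1$. For an integer $M\ge1$ and $\xi\in[-1,1]^M$, put
\begin{equation}\label{eq:theta}
\beta(s)=M^{-m-1}B(Ms),\qquad a_i(\xi)=\frac{i-\frac12+\frac14\xi_i}{M},\qquad
\theta_\xi(t)=t+\sum_{i=1}^M\beta\big(t-a_i(\xi)\big).
\end{equation}
The $i$-th bump is supported inside the cell $(\frac{i-1}M,\frac iM)$, so $\theta_\xi$ is admissible.

The next lemma produces parameters $\xi$ and $-\xi$ that are far apart in half of their coordinates. The parametrization in its proof is that of \cite{P}.

\begin{lemma}\label{lem:BU}
Let $M=2n$ and let $\Lambda:[-1,1]^M\to\R^n$ be continuous. Then there is $\xi$ with $\Lambda(\xi)=\Lambda(-\xi)$ and $|\xi_i|=1$ for at least $n$ indices $i$.
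\end{lemma}
\begin{proof}
For $u=(u_0,\dots,u_n)$ in the unit sphere $S^n$, cut $[0,M]$ into consecutive intervals of lengths $Mu_0^2,\dots,Mu_n^2$. Let $g_u=\operatorname{sign}u_\ell$ on the $\ell$-th interval, and set $\xi_i(u)=\int_{i-1}^ig_u$. The map $u\mapsto\xi(u)$ is continuous and odd. By the Borsuk--Ulam theorem, $\Lambda(\xi(u))=\Lambda(-\xi(u))$ for some $u$. At most $n$ of the intervals $(i-1,i)$ contain a cut, and $|\xi_i(u)|=1$ for the others.
\end{proof}

\begin{proposition}\label{prop:count}
Let $M=2n$, and suppose that the data of $z\circ\theta_\xi$ are a function of $\Lambda(\xi)$ for some continuous $\Lambda:[-1,1]^M\to\R^n$. Then there are $f_\pm\in\F$ with identical data and $\|x_{f_+}-x_{f_-}\|_{L^\infty}\ge cn^{-m-1}$, and
\[
\Ed^0(J,\Psi)\ge cn^{-m},\qquad \Es^0(J,\Psi)\ge cn^{-m-1}.
\]
\end{proposition}
\begin{proof}
Take $\xi$ from Lemma~\ref{lem:BU} and let $\theta_\pm=\theta_{\pm\xi}$. The curves $z\circ\theta_\pm$ have the same data. If $|\xi_i|=1$, then the $i$-th bumps of $\theta_+$ and $\theta_-$ lie in opposite halves of the $i$-th cell. Let $I$ be the half that carries the bump of $\theta_+$. Then $\theta_-=\id$ on $I$ and $\theta_+(I)=I$. Hence $\|\theta_+-\theta_-\|_{L^\infty}\ge M^{-m-1}\|B\|_{L^\infty}$ and
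\[
\int_I\big|\dot\theta_+\circ\theta_+^{-1}-\dot\theta_-\circ\theta_-^{-1}\big|^2
=\int\dot\beta^2(1+\dot\beta)\ge\tfrac12M^{-2m-1}\|B'\|_{L^2}^2.
\]
There are at least $M/2$ such cells. The claims follow from (iii) and Lemma~\ref{lem:two}.
\end{proof}

It remains to show that $n$ can be far smaller than the number of entries of $\bm G$. For translation-invariant test spaces, the whole nonlinearity is absorbed by the fixed shape of the bump.

\begin{proposition}\label{prop:collapse}
Let $V$ and $\Psi$ be finite-dimensional translation-invariant spaces of smooth real functions on $\R$. Suppose that $V$ contains the constants and the components of $z$, and let
\[
W=\operatorname{span}\{\psi\,g_1\cdots g_{NJ}:\ \psi\in\Psi,\ g_1,\dots,g_{NJ}\in V\}.
\]
Let $\psi\in\Psi$, and let $P[x]$ be a polynomial of total degree at most $NJ$ in the components of a curve $x$ and of finitely many of its derivatives. Then there is $w\in W$, independent of $\xi$, such that
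\begin{equation}\label{eq:collapse}
\int_0^1\psi\,P[z\circ\theta_\xi]\,dt=\int_0^1\psi\,P[z]\,dt+\sum_{i=1}^Mw\big(a_i(\xi)\big).
\end{equation}
\end{proposition}
\begin{proof}
For $a\in\R$, let $y_a$ be the curve $s\mapsto z(a+s+\beta(s))$, and define
\[
w(a)=\int_{|s|\le1/(4M)}\psi(a+s)\,\big(P[y_a](s)-P[z](a+s)\big)\,ds.
\]
We have $z\circ\theta_\xi(a_i+s)=y_{a_i}(s)$ for $|s|\le1/(4M)$, and $z\circ\theta_\xi=z$ away from the bumps. This gives Eq.~\eqref{eq:collapse}.

For fixed $s$, each component of $a\mapsto y_a(s)$ is a translate of a component of $z$, so it belongs to $V$. Since $V$ is finite-dimensional, it is closed under pointwise limits, and the components of $a\mapsto\partial_s^\ell y_a(s)$ also belong to $V$. The same is true with $\beta$ replaced by $0$, and $a\mapsto\psi(a+s)$ belongs to $\Psi$. Thus for each $s$ the integrand lies in $W$ as a function of $a$. Since $W$ is finite-dimensional, $w\in W$.
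\end{proof}

Combining the two propositions gives the main lower bound.

\begin{theorem}\label{thm:lower}
Let $J,K,Q\ge1$. Let either $\Psi=\mathcal L_K$ and $n=J+K$, or $\Psi=\mathcal T_{K,Q}$ and $n=J+KQ$. Under assumptions \textup{(i)--(iii)}, there are $f_\pm\in\F$ with
\[
\bm G(f_+)=\bm G(f_-),\qquad\bm b(f_+)=\bm b(f_-),\qquad\|x_{f_+}-x_{f_-}\|_{L^\infty}\ge cn^{-m-1}.
\]
Moreover, $\Ed^0(J,\Psi)\ge cn^{-m}$ and $\Es^0(J,\Psi)\ge cn^{-m-1}$.
\end{theorem}
\begin{proof}
For $\mathcal L_K$, use the algebraic base curve and let $V$ be the polynomials of degree at most $D$. Then $\dim W\le K+NJD+1$. For $\mathcal T_{K,Q}$, use the trigonometric base curve and let $V$ be the real functions in the span of $e^{\mathrm i\pi\ell t}$, $|\ell|\le D$. Then $\dim W\le4KQ+2NJD+1$. In both cases $n_0:=\dim W\le Cn$.

Choose a basis $w_1,\dots,w_{n_0}$ of $W$, let $M=2n_0$, and define $\Lambda_\ell(\xi)=\sum_iw_\ell(a_i(\xi))$. Every entry in Eq.~\eqref{eq:data} has the form treated in Proposition~\ref{prop:collapse}, so the data are a function of $\Lambda(\xi)$. Apply Proposition~\ref{prop:count} with $n_0$ in place of $n$.
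\end{proof}

\begin{remark}
The mechanism can be checked by hand in a small case. The sets $\{0,4,7,11\}$ and $\{1,2,9,10\}$ have the same power sums up to degree $3$. Let $N=1$, and add to $z(t)=t$ identical narrow bumps $\beta$ centered at $(i+\frac12)/12$, with $i$ in one set or the other. For the moment $\int t^kx^j\,dt$, the function $w$ above is a polynomial of degree at most $j+k-1$. The two curves therefore have the same Legendre data for $J=K=2$, whatever the shape of $\beta$.
\end{remark}

\begin{remark}
The pair $f_\pm$ agrees on every integral in Eq.~\eqref{eq:collapse}. Adding polynomial features of total degree at most $NJ$ in $x,\dot x,\ddot x,\dots$ therefore does not weaken Theorem~\ref{thm:lower}. After replacing $J$ by $2J$, the same is true if the decoder also receives the Gram matrix of the functions $\varphi_{\bm j}\circ x$.
\end{remark}

The lower bound is not caused by a failure of the rank assumption of \cite{RL}. It persists whenever $\bm G$ has enough rows for that assumption to hold.

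\begin{proposition}\label{prop:rank}
Let $\Psi$ be $\mathcal L_K$ or $\mathcal T_{K,1}$, with $\dim\Psi\ge(J+1)^N$. Then the pair $f_\pm$ that gives the bounds of Theorem~\ref{thm:lower} can be chosen so that the common matrix $\bm G$ has full column rank.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

\subsection{Arbitrary test functions}
Without translation invariance a weaker bound remains. Its order still does not depend on the dimension $N$.

\begin{theorem}\label{thm:any}
Under assumptions \textup{(i)--(iii)}, every $\Psi\subset L^2([0,1])$ of dimension $K\ge1$ satisfies
\[
\Ed^0(J,\Psi)\ge c(JK)^{-m},\qquad\Es^0(J,\Psi)\ge c(JK)^{-m-1},
\]
with $c$ independent of $J$, $K$ and $\Psi$.
\end{theorem}
\begin{proof}
Use the algebraic base curve. Each $\varphi_{\bm j}\circ z$ is a polynomial in one variable of degree at most $NJD$. Hence the matrix of $z\circ\theta_\xi$ is determined by the numbers $\ip{\theta_\xi^\ell}{\psi_k}$ with $1\le\ell\le NJD$. Let $\Lambda(\xi)$ list these numbers and the entries of $\bm b$. This map is continuous, because $\xi\mapsto\theta_\xi$ is continuous in $C^1$. Apply Proposition~\ref{prop:count} with $n=K(NJD+N)$.
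\end{proof}

\section{Matching upper bounds}\label{sec:upper}
We use the standard \emph{consistent decoder} of optimal recovery \cite{MR}. It returns any $\hat f\in\F$ with $\|\bm G(\hat f)-\bm G'\|_2\le\delta$ and $\bm b(\hat f)=\bm b$, together with $\hat x=x_{\hat f}$. The true dynamics is always a candidate. We must therefore show that two trajectories with nearly equal data are close. The following lemma reduces this to a first-order inequality. In this section, $\|\cdot\|$ is the sup norm on $[0,1]$.

\begin{lemma}\label{lem:interp}
Let $f,\hat f\in\F$, $d=x_{\hat f}-x_f$ and $n\ge1$. If $\|d\|\le C_0(n^{-1}\|\dot d\|+n^{-m-1})$, then
\[
\|d\|\le Cn^{-m-1},\qquad\|f\circ x_f-\hat f\circ x_f\|\le Cn^{-m},
\]
where $C$ also depends on $C_0$.
\end{lemma}
\begin{proof}
Taylor's theorem and Markov's inequality on intervals of length $h\in(0,1]$ give the classical estimate $\|\dot d\|\le C_1(h^{-1}\|d\|+h^m\|d^{(m+1)}\|)$. Here $\|d^{(m+1)}\|\le2R$. If $n<2C_0C_1$, the claim follows from the boundedness of $\F$. Otherwise take $h=2C_0C_1/n$. Then $\|d\|\le\frac12\|d\|+Cn^{-m-1}$, which gives the first bound and then $\|\dot d\|\le Cn^{-m}$. Finally, $f(x_f)-\hat f(x_f)=-\dot d+\hat f(x_{\hat f})-\hat f(x_f)$, and the members of $\F$ are uniformly Lipschitz.
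\end{proof}

\begin{notation}
Let $\X$ be the set of $C^1$ curves with $x(0)=0$, $\|\dot x\|\le R$, $\operatorname{Lip}(\dot x)\le R$ and $|x(t)-x(t')|\ge v|t-t'|$. It contains every $x_f$ with $f\in\F$, and it is compact in $C^1$. For $x,\tilde x\in\X$ we write
\[
d=\tilde x-x,\qquad\varepsilon=\|d\|,\qquad
\Delta=\sup\Big|\int_0^1\psi\,(p\circ\tilde x-p\circ x)\,dt\Big|,
\]
where the supremum is over $\psi\in\Psi$ and $p\in\mathbb P_J$ with $\|\psi\|\le1$ and $\|p\|_{L^\infty(\Omega)}\le1$. By orthonormality of the bases, $\Delta$ is at most the spectral norm of the difference of the two matrices. The case $\varepsilon=0$ is trivial, so we assume $\varepsilon>0$. We choose $s$ with $|d(s)|=\varepsilon$, and put $e=d(s)/\varepsilon$ and $r=|t-s|$. Then
\begin{equation}\label{eq:ed}
e\cdot d(t)\ge\varepsilon-\|\dot d\|\,r\qquad\text{and}\qquad e\cdot d(t)\ge-\varepsilon .
\end{equation}
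\end{notation}

We will localize near $t=s$ with an algebraic form of the Jackson kernel; see \cite{DL}.

\begin{lemma}\label{lem:kernel}
For odd $\mu\ge1$, let $\Phi_\mu(u)=\big(T_\mu(u)/(\mu u)\big)^4$, where $T_\mu$ is the Chebyshev polynomial. Then $\Phi_\mu$ is an even polynomial of degree $4(\mu-1)$, and
\begin{enumerate}[\upshape(a)]
\item $0\le\Phi_\mu(u)\le\min\{1,16(1+\mu|u|)^{-4}\}$ for $|u|\le1$,
\item $\Phi_\mu(u)\ge(2/\pi)^4$ for $|u|\le1/\mu$,
\item $|\Phi_\mu'(u)|\le C\mu(1+\mu|u|)^{-4}$ for $|u|\le\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g(u)=T_\mu(u)/(\mu u)$, so that $|g(\sin\alpha)|=|\sin\mu\alpha|/(\mu|\sin\alpha|)$. Then $|g|\le\min\{1,(\mu|u|)^{-1}\}$, which gives (a). If $0<\sin\alpha\le1/\mu$ with $0<\alpha\le\pi/2$, then $\mu\alpha\le\pi/2$ and $\sin\mu\alpha\ge\frac2\pi\mu\sin\alpha$, which gives (b). On $|u|\le\frac12$, Bernstein's inequality gives $|g'|\le2\mu$ and $|T_\mu'|\le2\mu$. Since $g'=(T_\mu'/\mu-g)/u$, also $|g'|\le3/|u|$. Now (c) follows from $\Phi_\mu'=4g^3g'$.
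\end{proof}

From now on let $\lambda=2\lfloor K/8\rfloor+1$. Then $K/8\le\lambda\le K$ and $4(\lambda-1)\le K$. Consequently, for every $s'$,
\begin{equation}\label{eq:member}
\Phi_\lambda(t-s')\in\mathcal L_K,\qquad\Phi_\lambda\big(\sin\pi Q(t-s')\big)\in\mathcal T_{K,Q}.
\end{equation}

\subsection{Localization by the test functions}
The first estimate uses only the linear basis functions.

\begin{proposition}\label{prop:K}
If $\Psi$ is $\mathcal L_K$ or $\mathcal T_{K,1}$, then $\varepsilon\le C(K^{-1}\|\dot d\|+K\Delta)$.
\end{proposition}
\begin{proof}
Let $A\ge1$ be a constant fixed below. Since $d(0)=0$, we have $\varepsilon\le\|\dot d\|$, so we may assume $\lambda\ge2A$. Choose an interval $I=[s'-A/\lambda,s'+A/\lambda]\subset[0,1]$ containing $s$, and let $\psi$ be the relevant function in Eq.~\eqref{eq:member}. Lemma~\ref{lem:kernel} gives
\[
\int_I\psi\ge\frac c\lambda,\qquad\int_{[0,1]\setminus I}\psi\le\frac{C}{A^3\lambda},
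\]
with absolute constants. In the Fourier case we used periodicity and $|\sin\pi u|\ge2|u|$ for $|u|\le\frac12$. Fix $A$ so that the second integral is at most half the first. Testing with $p(y)=e\cdot y$ and using Eq.~\eqref{eq:ed}, we obtain
\[
C\Delta\ge\int_0^1\psi\;e\cdot d\ \ge\Big(\frac\varepsilon2-\frac{2A}\lambda\|\dot d\|\Big)\int_I\psi.\qedhere
\]
\end{proof}

\subsection{Localization by the basis and test functions together}
The nonlinear basis functions can also localize in time, because position along an embedded curve determines time. The next lemma does this at scale $1/\mu$.

\begin{lemma}\label{lem:loc}
There are constants $D_0\ge1$ and $c_1\in(0,1]$ with the following property. If $\mu$ is odd and $\mu\varepsilon\le c_1$, then there are a polynomial $p$ of total degree at most $D_0\mu$ with $\|p\|_{L^\infty(\Omega)}\le C$, and a continuous function $\omega$ on $[0,1]$, such that
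\begin{gather}
0\le\omega(t)\le C(1+\mu r)^{-4},\qquad\omega(t)\ge(2/\pi)^4\ \text{ if }\ \mu r\le c_1,\label{eq:omega}\\
\big|p(\tilde x(t))-p(x(t))-\omega(t)\,e\cdot d(t)\big|\le C\varepsilon\,(\mu^{-1}+\mu\varepsilon)(1+\mu r)^{-2}.\label{eq:rem}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:loc}.
\end{proof}

The second function in Eq.~\eqref{eq:member} is a comb, with teeth of width about $1/(KQ)$ placed $1/Q$ apart. If $\mu$ is large compared with $Q$, the weight $\omega$ selects one tooth. This is the source of the product rate. The idea is similar in spirit to the use of periodic modulation in sub-Nyquist sampling \cite{ME}.

\begin{proposition}\label{prop:comb}
There is a constant $\kappa\in(0,c_1]$ such that, for odd $\mu$ with $\kappa^{-1}\le\mu\le J/D_0$ and $\mu\varepsilon\le\kappa$, the inequality
\begin{equation}\label{eq:bohr}
\varepsilon\le C(\nu^{-1}\|\dot d\|+\nu\Delta)
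\end{equation}
holds in each of the following cases:
\begin{enumerate}[\upshape(a)]
\item $1\in\Psi$ and $\nu=\mu$;
\item $\Psi=\mathcal T_{K,Q}$, $Q\le\kappa\mu$, and $\nu=\lambda Q\ge\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $p$ and $\omega$ from Lemma~\ref{lem:loc}, and note that $p\in\mathbb P_J$. In case (a) let $\psi=1$ and $I=[0,1]$. In case (b) let $\psi=\Phi_\lambda(\sin\pi Q(t-s))$ and $I=\{t\in[0,1]:r\le\frac1{2Q}\}$. We claim that, with constants independent of $\kappa$,
\begin{equation}\label{eq:four}
\int_I\psi\omega\ge\frac c\nu,\qquad\int_I\psi\omega r\le\frac C{\nu^2},\qquad
\int_{[0,1]\setminus I}\psi\omega\le\frac{C\kappa^2}\nu,\qquad\int_0^1\frac{\psi}{(1+\mu r)^2}\le\frac C\nu.
\end{equation}
In case (a) this is immediate from Eq.~\eqref{eq:omega}.

In case (b), both $\psi$ and $\omega$ are at least $(2/\pi)^4$ where $r\le c_1/(\pi\nu)$. This set lies in $I$ and has measure at least $c_1/(\pi\nu)$, which proves the first bound. For $q\in\mathbb Z$ let $I_q=\{t\in[0,1]:|t-s-q/Q|\le\frac1{2Q}\}$, so that $I_0=I$. On $I_q$ we have $\psi\le16(1+\nu|t-s-q/Q|)^{-4}$. This proves the second bound and gives $\int_{I_q}\psi\le C/\nu$. For $q\ne0$ we have $\mu r\ge\mu|q|/(2Q)\ge|q|/(2\kappa)$ on $I_q$. Summing over $q$ proves the last two bounds.

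Since $\mu^{-1}+\mu\varepsilon\le2\kappa$, Eqs.~\eqref{eq:ed}, \eqref{eq:rem} and \eqref{eq:four} give
\[
C\Delta\ge\int_0^1\psi\,(p\circ\tilde x-p\circ x)\ge\frac{c\varepsilon}\nu-\frac{C\|\dot d\|}{\nu^2}-\frac{C\kappa\varepsilon}\nu.
\]
Choose $\kappa$ so small that the last term is at most $c\varepsilon/(2\nu)$.
\end{proof}

To use Proposition~\ref{prop:comb} with $\mu\asymp J$, we must already know that $\varepsilon$ is at most a small multiple of $1/J$. This follows from the proposition itself and a compactness argument.

\begin{lemma}\label{lem:apriori}
There is a constant $J_0$ such that, if $J\ge J_0$, $1\in\Psi$ and $\Delta\le2J^{-3}$, then some odd $\mu\ge J/(3D_0)$ satisfies $\kappa^{-1}\le\mu\le J/D_0$ and $\mu\varepsilon\le\kappa$.
\end{lemma}
\begin{proof}
We first show that $\|d\|_{C^1}\to0$ as $J\to\infty$, uniformly over all pairs in $\X$ that satisfy the hypothesis. Otherwise, compactness gives distinct $x,\tilde x\in\X$ with $\int p\circ x=\int p\circ\tilde x$ for every polynomial $p$. By the Weierstrass theorem, $x$ and $\tilde x$ push Lebesgue measure forward to the same measure. Comparing supports shows that they have the same image. Then $x^{-1}\circ\tilde x$ is a homeomorphism of $[0,1]$ that fixes $0$ and preserves Lebesgue measure. It is thus the identity, a contradiction.

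Let $Y=\min\{J/D_0,\kappa/\varepsilon\}$. For large $J$ we have $Y\ge3/\kappa$. Let $\mu$ be the largest odd integer not exceeding $Y$, so that $\mu>Y/3\ge\kappa^{-1}$. Proposition~\ref{prop:comb}(a) gives
\[
\mu\varepsilon\le C(\|\dot d\|+\mu^2\Delta)\le C(\|\dot d\|+2/J),
\]
which is at most $\kappa/3$ for large $J$. If $Y=\kappa/\varepsilon$, then $\mu\varepsilon>\kappa/3$. Hence $Y=J/D_0$, as required.
\end{proof}

\subsection{The sharp rates}
We can now match Theorem~\ref{thm:lower}. Set $\gamma=\min\{1/J_0,\ \kappa/(3D_0)\}$.

\begin{theorem}\label{thm:sharp}
Let $J,K\ge1$. Let either $\Psi=\mathcal L_K$ and $n=J+K$, or $\Psi=\mathcal T_{K,Q}$ and $n=J+KQ$ with $1\le Q\le\max\{1,\gamma J\}$. Under assumptions \textup{(i)--(iii)}, for $0\le\delta\le n^{-m-2}$,
\[
\Ed^\delta(J,\Psi)\asymp n^{-m},\qquad\Es^\delta(J,\Psi)\asymp n^{-m-1}.
\]
The consistent decoder attains both orders.
\end{theorem}
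\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, let $x=x_f$ and $\tilde x=x_{\hat f}$, where $\hat f$ is the output of the consistent decoder. Then $\Delta\le2n^{-m-2}\le2J^{-3}$. By Lemma~\ref{lem:interp}, it suffices to prove Eq.~\eqref{eq:bohr} for some $\nu\asymp n$.

Suppose first that $\Psi$ is $\mathcal L_K$ or $\mathcal T_{K,1}$. If $J\le\max\{K,J_0\}$, then $K\asymp n$ and Proposition~\ref{prop:K} applies. Otherwise $J\asymp n$, and we use Lemma~\ref{lem:apriori} with Proposition~\ref{prop:comb}(a).

Suppose now that $2\le Q\le\gamma J$. Then $J\ge J_0$, and the integer $\mu\asymp J$ of Lemma~\ref{lem:apriori} satisfies $Q\le\kappa\mu$. Use Proposition~\ref{prop:comb}(b) if $\lambda Q\ge\mu$, and Proposition~\ref{prop:comb}(a) otherwise. In both cases $\nu=\max\{\mu,\lambda Q\}\asymp J+KQ$.
\end{proof}

\begin{remark}
The proof of the upper bounds does not use $\bm b$. If the decoder ignores $\bm b$, they therefore hold under arbitrary errors in $\bm b$. Note also that for $\mathcal L_K$ and $\mathcal T_{K,1}$ with $K\ge J$, the order is the same as for $J=1$, and Proposition~\ref{prop:K} attains it from the linear basis functions alone. In the worst case, all other columns of $\bm G$ together improve the error by at most a constant factor.
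\end{remark}

The stride $Q=\max\{1,\lfloor\gamma J\rfloor\}$ gives $J+KQ\asymp JK$ for all $J,K\ge1$. Together with Theorem~\ref{thm:any}, this proves the following.

\begin{corollary}\label{cor:best}
Under assumptions \textup{(i)--(iii)}, for all $J,K\ge1$,
\[
\inf_{\dim\Psi=2K+1}\Ed^0(J,\Psi)\asymp(JK)^{-m},\qquad
\inf_{\dim\Psi=2K+1}\Es^0(J,\Psi)\asymp(JK)^{-m-1}.
\]
The space $\mathcal T_{K,Q}$ with $Q=\max\{1,\lfloor\gamma J\rfloor\}$ attains both orders, also for perturbations $\delta\le c(JK)^{-m-2}$.
\end{corollary}

\section{Step test functions and finite precision}\label{sec:step}
Test functions with small supports offer another way to reach the product rate. For $N=1$ the reason is easy to see. Since $\int_{t_{k-1}}^{t_k}p(x(t))\,dt=\int_{x(t_{k-1})}^{x(t_k)}p(y)f(y)^{-1}dy$, each row of $\bm G$ gives $J+1$ moments of $1/f$ on an interval of length about $1/K$. The next theorem proves the rate in every dimension. It also shows that, unlike in Corollary~\ref{cor:best}, the gain is lost when $\bm G$ is known only to polynomial precision.

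\begin{theorem}\label{thm:step}
Under assumptions \textup{(i)--(iii)}, the following hold for all $J,K\ge1$.
\begin{enumerate}[\upshape(a)]
\item $\Ed^0(J,\mathcal S_K)\asymp(JK)^{-m}$ and $\Es^0(J,\mathcal S_K)\asymp(JK)^{-m-1}$.
\item Let $A,\eta>0$, $n=J+K$ and $\delta=n^{-A}$. Then, with $c$ also depending on $A$ and $\eta$,
\[
\Ed^\delta(J,\mathcal S_K)\ge cn^{-m(1+\eta)},\qquad\Es^\delta(J,\mathcal S_K)\ge cn^{-(m+1)(1+\eta)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The lower bounds are Theorem~\ref{thm:any}. Let $x$ and $\tilde x$ be trajectories with the same data, and let $t_k=k/K$. Equality of $\bm b$ gives $x(t_k)=\tilde x(t_k)$ for all $k$. For $0\le k<K$, the rescaled curves
\[
\sigma\mapsto K\big(x(t_k+\sigma/K)-x(t_k)\big),\qquad\sigma\mapsto K\big(\tilde x(t_k+\sigma/K)-x(t_k)\big),\qquad\sigma\in[0,1],
\]
belong to $\X$. Since $\mathbb P_J$ is invariant under translations and dilations, this pair has $\Delta=0$ for the test space of constants. Its difference $d_k$ satisfies $\|d_k\|\le CJ^{-1}\|\dot d_k\|$. For $J\ge J_0$ this follows from Lemma~\ref{lem:apriori} and Proposition~\ref{prop:comb}(a), and for $J<J_0$ it follows from $d_k(0)=0$. Undoing the scaling gives $\|d\|\le C(JK)^{-1}\|\dot d\|$, and Lemma~\ref{lem:interp} applies.

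(b) Fix an integer $\ell\ge(A+N+1)/\eta$ and a nonzero $B_0\in C_c^\infty((0,1))$. Let $M$ be a multiple of $K$ in $[n^{1+\eta},2n^{1+\eta}]$, and put
\[
g(\sigma)=\alpha M^{-m-1}\sum_{i=0}^{M-1}B_0^{(\ell)}(M\sigma-i),\qquad\theta_+=(\id+g)^{-1},\qquad\theta_-=\id.
\]
These time changes are admissible for small $\alpha>0$, independently of $M$. Both fix every $t_k$, so the curves $z\circ\theta_\pm$ have the same $\bm b$. In the basis of normalized indicators, the entries of $\bm G_+-\bm G_-$ are
\[
\sqrt K\int_{t_{k-1}}^{t_k}\varphi_{\bm j}(z(\sigma))\,g'(\sigma)\,d\sigma.
\]
We have $\|\varphi_{\bm j}\|_{L^\infty(\Omega)}\le(2J+1)^{N/2}$ and $z([0,1])\subset[-R,R]^N$. Bernstein's inequality in the interior of $\Omega$ and the chain rule give $\|(\varphi_{\bm j}\circ z)^{(\ell)}\|\le C_\ell J^{\ell+N/2}$. After $\ell$ integrations by parts, each entry is at most $C_\ell\,\alpha\,J^{N/2}(J/M)^\ell\le C_\ell\,\alpha\,n^{N/2-\eta\ell}$ in absolute value. There are at most $n^{N+1}$ entries, so $\|\bm G_+-\bm G_-\|_2\le C_\ell\,\alpha\,n^{N+1-\eta\ell}\le\delta$ for small $\alpha$. Finally, $\|\theta_+-\id\|=\|g\|\ge cM^{-m-1}$, and $\dot\theta_+\circ\theta_+^{-1}-1=-g'/(1+g')$ has $L^2$ norm at least $cM^{-m}$. Lemma~\ref{lem:two} completes the proof.
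\end{proof}

\section{Conclusions}
We have determined the best accuracy obtainable from the weak-SINDy linear system, for bounded classes of $C^m$ dynamics with nonempty interior and uniformly embedded trajectories. With Legendre or consecutive Fourier test functions, the error in the dynamics has order $(J+K)^{-m}$. The lower bound holds near every vector field with an injective trajectory, and it also holds under the full rank assumption. No fixed family of $K$ test functions does better than $(JK)^{-m}$, and suitably spaced Fourier modes attain this order at polynomial precision.

Several questions remain. The consistent decoder searches over $\F$ and does not return a polynomial of degree $J$, so an efficient algorithm with the product rate would be of interest. We have treated bounded perturbations of $\bm G$ and not random noise in the states. Finally, the lower bounds use compactly supported bumps, and we do not know whether the same contrast between $J+K$ and $JK$ holds for analytic dynamics.

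\appendix
\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}
We first exhibit one curve whose matrix has full column rank. Let $\zeta(t)=t$ in the Legendre case and $\zeta(t)=1-\cos\pi t$ in the Fourier case, and put
\[
z^*=\big(\zeta,\ \zeta^{J+1},\ \dots,\ \zeta^{(J+1)^{N-1}}\big).
\]
For nonzero $p\in\mathbb P_J$, the function $p\circ z^*$ is a nonzero polynomial in $\zeta$ of degree less than $(J+1)^N$. Since $\zeta$ is strictly increasing on $[0,1]$, this function changes sign at $q\le\dim\Psi-1$ points $t_1,\dots,t_q$ of $(0,1)$. In the Legendre case let $\psi=\prod_i(t-t_i)$. In the Fourier case let $\psi=\prod_i\sin\pi(t-t_i)$, with an extra factor $\sin\pi t$ if $q$ is odd; the number of factors is then even and at most $2K$. In both cases $\psi\in\Psi$, and $\psi\cdot(p\circ z^*)$ has one sign and is not identically zero. Thus the matrix of $z^*$ has full column rank.

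Now repeat the proof of Theorem~\ref{thm:lower} with $D$ replaced by $D^*=\max\{D,(J+1)^{N-1}\}$ in the definition of $V$. Since $(J+1)^N\le2K+1$, we still have $\dim W\le C(K+JD^*)\le CK$. The resulting $\xi$ depends only on $W$. For $(\alpha,\eta)\in\R^2$, let
\[
z_\alpha=(1-\alpha)z+\alpha z^*,\qquad x_\pm^{\alpha,\eta}=z_\alpha\circ\big(\id+\eta(\theta_{\pm\xi}-\id)\big).
\]
The components of $z_\alpha$ lie in $V$. Hence Proposition~\ref{prop:collapse}, with $z_\alpha$ and $\eta\beta$ in place of $z$ and $\beta$, shows that the two curves have the same data for every $(\alpha,\eta)$.

For their common matrix, $\det(\bm G^\top\bm G)$ is real analytic on $\R^2$ and nonzero at $(1,0)$. It is therefore nonzero at points arbitrarily close to $(0,1)$ with $\frac12\le\eta\le1$. At such a point, $z_\alpha$ and $x_\pm^{\alpha,\eta}$ are trajectories of members of $\F$ by Lemma~\ref{lem:open}. The estimates of Lemma~\ref{lem:two} and Proposition~\ref{prop:count} then hold with $z_\alpha$ and $\eta B$ in place of $z$ and $B$. \qed

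\section{A polynomial localized along a trajectory}\label{app:loc}
In this appendix, we prove Lemma~\ref{lem:loc}. The polynomial has two parts. A smoothed step detects displacement along the curve, and a localized linear function detects displacement across it.

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
The conclusion of Lemma~\ref{lem:clock} is an open condition on $x$ in $C^1$, so by compactness finitely many polynomials serve all of $\X$. After rescaling them, we have for each $x\in\X$ a polynomial $\tau$ from a fixed finite set with
\[
|\tau|\le\tfrac14\ \text{ on }\Omega,\qquad\nabla\tau(x(t))\cdot\dot x(t)\ge c\ \text{ on }[0,1].
\]
Let $D_0$ be four times the largest total degree in this set. Decompose
\[
e=\alpha\nabla\tau(x(s))+e',\qquad\alpha=\frac{e\cdot\dot x(s)}{\nabla\tau(x(s))\cdot\dot x(s)}.
\]
Then $e'\cdot\dot x(s)=0$ and $|\alpha|+|e'|\le C$. With $u(y)=\tau(y)-\tau(x(s))$, define
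\[
p(y)=\alpha\int_0^{u(y)}\Phi_\mu+\Phi_\mu(u(y))\;e'\cdot(y-x(s)).
\]
This polynomial has total degree at most $D_0\mu$. Since $|u|\le\frac12$ on $\Omega$, it is bounded there by $C$. Its gradient satisfies
\begin{equation}\label{eq:grad}
\nabla p(y)-\Phi_\mu(u)\,e=\alpha\Phi_\mu(u)\big(\nabla\tau(y)-\nabla\tau(x(s))\big)+\Phi_\mu'(u)\,\big(e'\cdot(y-x(s))\big)\nabla\tau(y).
\end{equation}

Let $y=x(t)+\sigma d(t)$ with $\sigma\in[0,1]$. This point lies in $\Omega$ by convexity, and
\[
|y-x(s)|\le C(r+\varepsilon),\qquad|e'\cdot(y-x(s))|\le C(r^2+\varepsilon),\qquad cr-C\varepsilon\le|u(y)|\le C(r+\varepsilon).
\]
The second bound uses $e'\cdot\dot x(s)=0$ and $\operatorname{Lip}(\dot x)\le R$. Since $\mu\varepsilon\le1$, the third gives $1+\mu r\le C(1+\mu|u(y)|)$. It also lets us fix $c_1$ so that $\mu|u(y)|\le1$ whenever $\mu r\le c_1$ and $\mu\varepsilon\le c_1$. By Lemma~\ref{lem:kernel}(a) and (b), the function
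\[
\omega(t)=\int_0^1\Phi_\mu\big(u(x(t)+\sigma d(t))\big)\,d\sigma
\]
satisfies Eq.~\eqref{eq:omega}. By Eq.~\eqref{eq:grad} and Lemma~\ref{lem:kernel}(a) and (c),
\[
|\nabla p(y)-\Phi_\mu(u(y))\,e|\le C\,\frac{r+\varepsilon+\mu r^2+\mu\varepsilon}{(1+\mu r)^4}\le C\,\frac{\mu^{-1}+\mu\varepsilon}{(1+\mu r)^2},
\]
where we used $r+\mu r^2\le\mu^{-1}(1+\mu r)^2$. Inserting this into
\[
p(\tilde x(t))-p(x(t))=\int_0^1\nabla p\big(x(t)+\sigma d(t)\big)\cdot d(t)\,d\sigma
\]
gives Eq.~\eqref{eq:rem}.
\end{proof}

\end{document}
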